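# A Primal-Relaxed Dual Approach for Quadratically Constrained Problems with Unknown Complicating Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for global optimization start from a small set of complicating variables whose fixing leaves a convex problem. It is shown that these variables need not be known. The problems considered have a compact convex domain and any number of constraints, each function being the sum of a convex function and a quadratic form. A deterministic algorithm is given that finds a globally optimal point, up to $O(\epsilon)$ in the objective and in the constraints, or proves infeasibility. If fixing some $k$ linear forms makes all the quadratic forms convex, then, for normalized data, the algorithm solves $(2/\epsilon)^{O(k+1)}$ convex subproblems per step of a bisection on the objective value. It is given neither the forms nor $k$. In contrast, when one form suffices, finding any bounded number of suitable forms is NP-hard. The number of subproblems is also polynomial in $1/\epsilon$ and in the size of the smallest convex subdivision of the domain on which the quadratic forms can be convexified with a uniform, sufficiently small error.

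**Key Words.** Global optimization, quadratically constrained programming, complicating variables, hidden convexity, computational complexity.

## 1. Introduction

Many nonconvex programs become convex once a few variables are fixed. Floudas and Visweswaran (Ref. 1), building on Geoffrion (Ref. 2), turned this structure into the GOP algorithm. It solves a primal problem at fixed values of the complicating variables and uses the resulting Lagrange function to divide the space of those variables. The method needs a partition of the variables as input, and its cost depends heavily on that choice. Hansen and Jaumard (Ref. 3) studied how to select the fewest complicating variables among the given coordinates.

Far fewer may suffice after a linear change of variables. Consider the $n\ge2$ quadratic forms

$$\|x\|^2-\frac{n}{n-1}\,x_i^2,\qquad i=1,\dots,n .$$

The $i$th form is strictly concave in $x_i$, so a partition of the coordinates must fix all of them. The negative eigenvectors also span the whole space. Yet all $n$ forms become convex when the single quantity $x_1+\dots+x_n$ is fixed. The question studied here is whether such structure can be exploited when it is not supplied.

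The closest earlier results fall into three groups.

(a) For a quadratic objective with $k$ negative eigenvalues over a polytope, Vavasis (Ref. 4) gave an approximation algorithm that is polynomial for fixed $k$. Extensions and related low-rank methods appear in Refs. 5-7. There the nonconvex subspace is given, or is computed from a single matrix.

(b) Problems with a fixed total number of quadratic constraints can be solved to any tolerance in polynomial time (Ref. 8).

(c) Other methods convexify the functions by a quadratic perturbation (Ref. 9). Pirani (Ref. 10) relates the choice of such a perturbation to packing bounds for cutting-plane approximation.

In this paper, the number of indefinite quadratic constraints is unrestricted, and no subspace or perturbation is supplied. For rational quadratic data on a polytope, we obtain an approximation scheme, with an additive tolerance in the objective and constraints, that is fully polynomial whenever a bounded number of complicating linear forms exists. To our knowledge, this is new even for one form. It cannot be obtained by first computing a partition, because we also prove that this task is NP-hard, even approximately. The answers of the algorithm are always valid, and only its running time depends on the hidden structure. The constant in the exponent is large, so the general result is a statement about complexity rather than a practical method.

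Several ideas are borrowed. The updates resemble those of the ellipsoid method (Ref. 11) and of geometric descent (Ref. 12). The log-determinant as a substitute for rank comes from Ref. 13. Measuring progress by a potential that falls under conditioning is in the spirit of Ref. 14. Algorithms that solve a problem on a class of inputs without recognizing the class are called robust in Ref. 15.

Section 2 states the problem, and Section 3 treats the primal problem. Section 4 contains the matrix inequalities behind the method. Sections 5 and 6 describe the branching and the algorithm, and Section 7 proves the main theorems. Section 8 compares the algorithm with arbitrary convex subdivisions. Section 9 contains the hardness results. Section 10 gives a geometrical interpretation and a much smaller bound for one complicating variable.

## 2. Statement of the Problem

Write $Q[x]=x^TQx$. Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $\log$ is the natural logarithm. The problem is

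$$\min_x\ f_0(x),\qquad \text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in X. \tag{1}$$

Its optimal value is $v^*$, with $v^*=+\infty$ if it is infeasible. A tolerance $0<\epsilon\le1$ is given. The following conditions are assumed throughout.

*Conditions (Q)*

(a) $X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$.

(b) $f_i(x)=\varphi_i(x)+Q_i[x]$ for $i=0,\dots,m$, where $\varphi_i:\mathbb R^n\to\mathbb R$ is convex, $Q_i$ is a given symmetric matrix, and $\|Q_i\|\le1$.

The two norm bounds are obtained by scaling. A quadratic equation is written as two inequalities.

**Definition 2.1.** The *number of complicating variables* $k$ is the least codimension of a subspace $W$ on which all of $Q_0,\dots,Q_m$ are positive semidefinite.

If a problem with quadratic data satisfies Conditions (A) of Ref. 1 in some linear coordinate system, then $k$ is at most the number of its $y$ variables.

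**Definition 2.2.** A matrix $P\succeq0$ is *admissible* if $Q_i+P+\epsilon I\succeq0$ for all $i$. Set

$$\Delta=\min\{\det(I+P/\epsilon):\ P\ \text{admissible}\}.$$

The minimum exists because $I$ is admissible and the sublevel sets are compact.

**Lemma 2.1.** $\Delta\le(2/\epsilon)^{2k}$.

**Proof.** Let $\Pi$ be the orthogonal projector onto $W^\perp$. Write $x=w+y$ with $y=\Pi x$. Then

$$Q_i[x]\ge-2\|w\|\|y\|-\|y\|^2\ge-\epsilon\|x\|^2-(2/\epsilon)\|y\|^2 .$$

Hence $P=(2/\epsilon)\Pi$ is admissible, and $\det(I+P/\epsilon)=(1+2/\epsilon^2)^k\le(2/\epsilon)^{2k}$. □

Problem (1) will be solved by bisection on a target value $t$. Absorb $-t$ into $\varphi_0$ and define

$$F(x)=\max_{0\le i\le m}f_i(x),\qquad Z=\{x\in X:F(x)\le0\}.$$

The **target problem** is to find $x\in X$ with $F(x)\le10\epsilon$, or to establish that $Z$ is empty.

## 3. Duality Theory

For multipliers $\lambda_i\ge0$ with sum one, the Lagrange function and its quadratic part are

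$$L(x,\lambda)=\sum_i\lambda_if_i(x),\qquad Q(\lambda)=\sum_i\lambda_iQ_i .$$

Unknown variables cannot be fixed, so the primal problem is replaced by a local search. Let $T\subseteq X$ be nonempty, compact and convex, and let $0<s\le1/2$. The **primal problem** on $T$ with accuracy $s$ is to find $\bar x\in T$ and multipliers $\lambda$ such that

$$L(x,\lambda)+\|x-\bar x\|^2\ \ge\ F(\bar x)-2s^2\qquad\forall x\in T. \tag{2}$$

It is solved by the usual proximal iteration.

**Lemma 3.1.** Starting from any point of $T$, the primal problem can be solved with at most $3+4/s^2$ convex subproblems, each solved to a duality gap of at most $s^2$.

**Proof.** Given $x^j\in T$, minimize $F(x)+\|x-x^j\|^2$ over $T$. Each function $f_i(x)+\|x-x^j\|^2$ is convex, since $Q_i+I\succeq0$. By the minimax theorem, there are $x^{j+1}\in T$ and $\lambda$ with

$$\min_{x\in T}\{L(x,\lambda)+\|x-x^j\|^2\}\ \ge\ F(x^{j+1})+\|x^{j+1}-x^j\|^2-s^2. \tag{3}$$

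If $F(x^{j+1})\ge F(x^j)-s^2$, then $(x^j,\lambda)$ satisfies (2). Otherwise $F$ has decreased by more than $s^2$.

Since $L\le F$ and $T$ has diameter at most 2, (3) gives $F(x^1)\le\min_TF+4+s^2$. Thus at most $1+4/s^2$ decreases can follow the first subproblem. □

**Lemma 3.2.** Let $(\bar x,\lambda)$ satisfy (2), with $F(\bar x)>6s$. If $x\in Z$ and $x_s=\bar x+s(x-\bar x)$ belongs to $T$, then

$$Q(\lambda)[x-\bar x]\ \le\ 6s-F(\bar x). \tag{4}$$

**Proof.** The functions $\varphi_i$ are convex, $L(\bar x,\lambda)\le F(\bar x)$, and $L(x,\lambda)\le0$. Therefore

$$L(x_s,\lambda)\le(1-s)F(\bar x)-s(1-s)\,Q(\lambda)[x-\bar x].$$

Since $\|x_s-\bar x\|^2\le4s^2$, (2) gives $L(x_s,\lambda)\ge F(\bar x)-6s^2$. It follows that $(1-s)Q(\lambda)[x-\bar x]\le6s-F(\bar x)<0$, which implies (4). □

## 4. Mathematical Properties

Fix an admissible $P$ that attains $\Delta$. This matrix is used only in the analysis. For a nonsingular $n\times n$ matrix $A$, define

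$$R=A^TPA/\epsilon,\qquad \Phi(A)=\log\det(I+R),\qquad d(A)=\operatorname{tr}\,R(I+R)^{-1}.$$

The potential $\Phi(A)$ measures the nonconvexity that remains on an ellipsoid of shape $A$, and $d(A)$ is an effective number of nonconvex directions. Note that $0\le d(A)\le\Phi(A)$ and $\Phi(I)=\log\Delta$.

**Property 4.1.** If $\sigma>0$ and $A'A'^T\preceq\sigma AA^T$, then

$$\Phi(A')\le\Phi(A)+(\sigma-1)d(A),\qquad d(A')\le\max(1,\sigma)\,d(A).$$

**Proof.** The matrix $R$ has the same eigenvalues as $P^{1/2}AA^TP^{1/2}/\epsilon$. The ordered eigenvalues for $A'$ and $A$ therefore satisfy $\rho_j'\le\sigma\rho_j$. By concavity,

$$\log(1+\sigma\rho)\le\log(1+\rho)+(\sigma-1)\frac{\rho}{1+\rho}.$$

Also $\sigma\rho/(1+\sigma\rho)\le\max(1,\sigma)\,\rho/(1+\rho)$. Sum over the eigenvalues. □

**Definition 4.1.** Given $A$ and multipliers $\lambda$, let $H=A^T(Q(\lambda)+\epsilon I)A$. Let $-\mu_1\le\dots\le-\mu_r$ be the eigenvalues of $H$ that are at most $-\epsilon$, with orthonormal eigenvectors $v_1,\dots,v_r$. Let $H_+$ be the positive part of $H$, and put

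$$H_-=\sum_{j=1}^r\mu_jv_jv_j^T,\qquad \tau=\sum_{j=1}^r\mu_j .$$

If $r\ge1$, also put $M=(H_++H_-)/\tau$.

These quantities are computed without $P$. Admissibility and the definition give

$$-\epsilon R\ \preceq\ H\ \preceq\ H_+-H_-\ \preceq\ H+\epsilon I. \tag{5}$$

**Property 4.2.** If $d(A)<1/2$, then $r=0$.

**Proof.** All eigenvalues of $R$ are less than 1, so $H\succ-\epsilon I$ by (5). □

The next property is the central one. It shows that the known matrix $M$ and the unknown matrix $R$ have a substantial common part.

**Property 4.3.** Let $r\ge1$. There is a matrix $J\succeq0$ whose $j$th largest eigenvalue is at least $\mu_j$ for $j=1,\dots,r$, such that

$$J\preceq\epsilon R,\qquad J\preceq2\tau M .$$

**Proof.** We use the factorization argument of Douglas (Ref. 16). Let $U$ be the $r\times n$ matrix with rows $\sqrt{\mu_j}\,v_j^T$, and let $G=H_+^{1/2}$ and $D=(\epsilon R)^{1/2}$. By (5),

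$$\|Uz\|^2\le\|Gz\|^2+\|Dz\|^2\qquad\forall z .$$

Thus $(Gz,Dz)\mapsto Uz$ is a well-defined linear contraction on a subspace of $\mathbb R^{2n}$. Extend it by zero on the orthogonal complement. This gives $U=K_1G+K_2D$ with $\|K_1\|,\|K_2\|\le1$. Set

$$Y=U-K_1G=K_2D,\qquad J=Y^TY .$$

The second expression for $Y$ gives $J\preceq D^2=\epsilon R$. The first gives $J\preceq2U^TU+2G^2=2\tau M$. Finally, $UG=0$, and hence

$$YY^T=UU^T+K_1G^2K_1^T\succeq\operatorname{diag}(\mu_1,\dots,\mu_r).$$

The matrices $YY^T$ and $J$ have the same nonzero eigenvalues. □

**Property 4.4.** Let $r\ge1$ and $\sigma\ge1$. If $A'A'^T\preceq\sigma A(I+M)^{-1}A^T$, then

$$\Phi(A')\le\Phi(A)+(\sigma-1)d(A)-1/6 .$$

**Proof.** For positive semidefinite $B_1,B_2$, define

$$\Gamma(B_1,B_2)=\log\det(I+B_1)+\log\det(I+B_2)-\log\det(I+B_1+B_2).$$

Its gradient in $B_1$ is $(I+B_1)^{-1}-(I+B_1+B_2)^{-1}\succeq0$. Since $\Gamma$ is symmetric, it is nondecreasing in each argument. By Property 4.1,

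$$\begin{aligned}\Phi(A')&\le\log\det(I+M+\sigma R)-\log\det(I+M)\\&=\log\det(I+\sigma R)-\Gamma(\sigma R,M)\\&\le\Phi(A)+(\sigma-1)d(A)-\Gamma(\sigma R,M).\end{aligned}$$

By Property 4.3, $\Gamma(\sigma R,M)\ge\Gamma(J/\epsilon,J/(2\tau))$. The last two arguments commute, so this value is a sum of nonnegative scalar terms, one for each eigenvalue of $J$. Put $\beta_j=\mu_j/(2\tau)\le1/2$. Since $\mu_j\ge\epsilon$, the sum is at least

$$\sum_{j=1}^r\log\frac{2(1+\beta_j)}{2+\beta_j}\ \ge\ \sum_{j=1}^r\frac{\beta_j}{2+2\beta_j}\ \ge\ \frac13\sum_{j=1}^r\beta_j=\frac16 .$$

Here we used $\log u\ge1-1/u$. □

## 5. Partition of the Search Region

### 5.1. Nodes and Their Children

A *node* is an ellipsoid $E(c,A)=\{c+Az:\|z\|\le1\}$ with $A$ nonsingular. Before a node is processed, $c$ is replaced by its projection onto $X$ in the norm $\|A^{-1}\cdot\|$. The projection does not increase the distance to any point of $X$, so no point of $X\cap E(c,A)$ is lost. We may therefore assume $c\in X$.

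A node is processed at an integer *level* $\ell\ge0$. Put

$$\delta=2^{-\ell/2},\qquad s=\epsilon\delta^2/6,\qquad T=X\cap E(c,\delta A).$$

Solve the primal problem on $T$ with accuracy $s$. Write $\bar x=c+A\bar z$, so that $\|\bar z\|\le\delta$. If $F(\bar x)\le10\epsilon$, the target problem is solved. Otherwise, apply Definition 4.1 to the multipliers found, and create the following children. Each child carries an integer *weight*.

(a) If $\ell\ge1$, create the child $E(\bar x,\sqrt{1-\delta^2/2}\,A)$, of weight 1.

(b) For each $1\le j\le\min(r,2^\ell)$ and each nonzero $a\in\mathbb Z^j$ with $\sum_i|a_i|\le3j/2$, put $\theta=\sum_{i\le j}a_iv_i/\|a\|$ and $h=\delta\sqrt{j/2}$. Create the child $E(c+hA\theta,\sqrt{1-h^2}\,A)$, of weight $j$.

(c) If $r\ge1$, put $\hat z=(I+M)^{-1}M\bar z$. Create the child $E(c+A\hat z,\sqrt{1+8\delta^2}\,A(I+M)^{-1/2})$, of weight 1.

To allow for rounding, a child $E(c',A')$ may be replaced by any ellipsoid $E(c'',A'')$ that contains it and satisfies

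$$A''A''^T\preceq(1+\delta^2/4)A'A'^T. \tag{6}$$

For a given $j$, the number of vectors in (b) is at most

$$2^{3j/2}\sum_{a\in\mathbb Z^j}2^{-\sum_i|a_i|}=(3\cdot2^{3/2})^j\le9^j .$$

Hence there are at most $11^w$ children of weight $w$.

### 5.2. Validity of the Partition

**Property 5.1.** If $F(\bar x)>10\epsilon$, every point of $Z\cap E(c,A)$ belongs to a child. In particular, this set is empty if there are no children.

**Proof.** Let $x=c+Az\in Z$ with $\|z\|\le1$, and let $x_s$ be as in Lemma 3.2.

Suppose first that $x_s\notin T$. Since $x_s\in X$, we have $\|(1-s)\bar z+sz\|>\delta$. This is impossible for $\delta=1$, so $\ell\ge1$. Moreover,

$$\delta^2<\|(1-s)\bar z+sz\|^2\le(1-s)\delta^2+s-s(1-s)\|z-\bar z\|^2 .$$

Since $s\le\delta^2/2$, it follows that $\|z-\bar z\|^2<(1-\delta^2)/(1-s)\le1-\delta^2/2$. Thus $x$ belongs to child (a).

Suppose now that $x_s\in T$. Lemma 3.2 gives $Q(\lambda)[x-\bar x]<-9\epsilon$. As $\|x-\bar x\|\le2$, we obtain $H[z-\bar z]<-5\epsilon$. By (5) and $\|z-\bar z\|\le2$,

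$$H_+[z-\bar z]<H_-[z-\bar z]. \tag{7}$$

In particular $r\ge1$. Put $\xi_i=v_i^Tz$. There are two cases.

(i) Assume $\sum_{i\le j}\xi_i^2>j\delta^2$ for some $j\le r$. Then $j<2^\ell$. Let $e$ be the unit vector along $(\xi_1,\dots,\xi_j)$, and round $\sqrt j\,e$ to a nearest integer vector $a$. Then $\|a-\sqrt j\,e\|\le\sqrt j/2$. Hence $a\ne0$, $\sum_i|a_i|\le\sqrt j\,\|a\|\le3j/2$, and the angle between $a$ and $e$ is at most $\pi/6$. Consequently $\theta^Tz\ge(\sqrt3/2)\delta\sqrt j\ge h$, and $\|z-h\theta\|^2\le1-h^2$. Thus $x$ belongs to a child of type (b).

(ii) Assume $\sum_{i\le j}\xi_i^2\le j\delta^2$ for all $j\le r$. Since the $\mu_j$ are nonincreasing, summation by parts gives $H_-[z]\le\tau\delta^2$. Also $H_-[\bar z]\le\tau\delta^2$, so $H_-[z-\bar z]\le4\tau\delta^2$. By (7), $M[z-\bar z]\le8\delta^2$. Completing the square,

$$(I+M)[z-\hat z]\le\|z\|^2+M[z-\bar z]\le1+8\delta^2 .$$

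Thus $x$ belongs to child (c). □

### 5.3. Progress of the Potential

Define the *proper level* of a node by $\ell(A)=0$ if $d(A)<1/2$, and $\ell(A)=\lceil\log_2(100\,d(A))\rceil$ otherwise.

**Property 5.2.** Let a node be processed at its proper level, with $F(\bar x)>10\epsilon$. If $d(A)<1/2$, there are no children. Otherwise, every child of weight $w$ and shape $A'$, after rounding, satisfies

$$\Phi(A')\le\Phi(A)-w/800,\qquad \ell(A')\le\ell(A)+1 .$$

**Proof.** The first statement follows from Property 4.2. In the other case, $1/200<\delta^2d(A)\le1/100$ and $\delta^2\le1/50$.

For a child of type (a) or (b), Property 4.1 applies with

$$\sigma=(1-w\delta^2/2)(1+\delta^2/4)\le1-w\delta^2/4 .$$

The potential therefore falls by at least $w\delta^2d(A)/4\ge w/800$.

For child (c), Property 4.4 applies with $\sigma=(1+8\delta^2)(1+\delta^2/4)\le1+11\delta^2$. The potential falls by at least $1/6-11/100>1/800$.

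In all cases $A'A'^T\preceq2AA^T$. Hence $d(A')\le2d(A)$, which gives the bound on the level. □

**Remark 5.1.** The proper level depends on $P$ and is unknown. However, it rises by at most one from a node to a child. The algorithm can therefore try all levels, paying for each change of level from a budget.

## 6. The Global Optimization Algorithm

The recursive procedure FATHOM$(E,\ell_0,b)$ receives a node $E$, the level $\ell_0$ used at its parent, and an integer budget $b\ge0$.

**STEP 0 – Initialization.** Project the center of $E$ onto $X$. List the integers $\ell\ge0$ with $|\ell-\ell_0|\le b$.

**STEP 1 – Selection of a level.** If the list is empty, return *failure*. Otherwise remove a level $\ell$ from it and set $b'=b-|\ell-\ell_0|$.

**STEP 2 – Primal problem.** Solve the primal problem of Section 5.1 at level $\ell$. If $F(\bar x)\le10\epsilon$, stop the entire algorithm and output $\bar x$.

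**STEP 3 – Lagrange function.** Compute the quantities of Definition 4.1. If some child would have weight greater than $b'$, go to Step 1 without creating the children.

**STEP 4 – Branching.** For every child $E'$, of weight $w$, call FATHOM$(E',\ell,b'-w)$.

**STEP 5 – Fathoming test.** If all these calls succeed, or there are no children, return *success*. Otherwise go to Step 1.

The algorithm calls FATHOM$(E(0,I),0,b)$ for $b=0,1,2,\dots$. If one of these calls succeeds, it reports that $Z$ is empty.

**Remark 6.1.** No step uses $k$, $W$, $P$ or $\Delta$.

## 7. Finite ϵ-Convergence and ϵ-Global Optimality

**Lemma 7.1.** If FATHOM$(E,\ell_0,b)$ succeeds, then $Z\cap E$ is empty.

**Proof.** This follows from Property 5.1 by induction on $b$. □

**Lemma 7.2.** Let $E$ have shape $A$, and let

$$b\ge|\ell(A)-\ell_0|+\ell(A)+2400\,\Phi(A). \tag{8}$$

Then FATHOM$(E,\ell_0,b)$ succeeds or stops the algorithm with a point.

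**Proof.** Use induction on $b$. Unless it has already ended in one of these two ways, the procedure tries $\ell=\ell(A)$. If there are no children, we are done. Otherwise consider a child of weight $w$ and shape $A'$. By (8) and Property 5.2,

$$b'-w\ \ge\ \ell+2400\,\Phi(A')+2w\ \ge\ \ell+2+2400\,\Phi(A').$$

In particular $w\le b'$, so Step 4 is reached. Since $\ell(A')\le\ell+1$, we have $|\ell(A')-\ell|+\ell(A')\le\ell+2$. The call on the child therefore satisfies (8) with a smaller budget, and the induction hypothesis applies. □

**Lemma 7.3.** A call with budget $b$ solves at most $6\cdot64^b$ primal problems, including those of its recursive calls.

**Proof.** For each $u=0,\dots,b$, at most two levels satisfy $|\ell-\ell_0|=u$. By induction, the number of primal problems is at most

$$\sum_{u=0}^b2\Big(1+\sum_{w=1}^{b-u}11^w\cdot6\cdot64^{\,b-u-w}\Big)\le2(b+1)+12\cdot\frac{64}{63}\cdot\frac{11}{53}\cdot64^b\le6\cdot64^b.\qquad\square$$

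**Theorem 7.1. (Finite ϵ-Convergence)** There is an absolute constant $C$ with the following property. Under Conditions (Q), the algorithm returns $x\in X$ with $F(x)\le10\epsilon$, or correctly reports that $Z$ is empty, after

$$O(\epsilon^{-2}\Delta^{C}) \tag{9}$$

convex subproblems and symmetric eigenvalue decompositions. The implied constant is absolute. In particular, this number is $(2/\epsilon)^{O(k+1)}$, independently of $n$ and $m$.

**Proof.** Correctness follows from Lemma 7.1 and $X\subseteq E(0,I)$.

For $d\ge1/2$ we have $\log_2(200d)\le14d$. Hence $\ell(I)\le14\,d(I)\le14\log\Delta$. By Lemma 7.2, the algorithm ends no later than at the budget $b^*=\lceil2500\log\Delta\rceil$.

During a run with budget $b$, no level exceeds $b$. By Lemma 3.1, each primal problem then needs $O(4^b\epsilon^{-2})$ convex subproblems. There are $O(1)$ projections and eigenvalue decompositions per primal problem. By Lemma 7.3, the total is $O(256^{b^*}\epsilon^{-2})$, which is (9) with $C=14000$. The last statement follows from Lemma 2.1. □

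**Theorem 7.2. (Global Optimality)** Assume Conditions (Q), and let an interval of length $V\ge\epsilon$ containing $f_0(X)$ be given. Then at most $1+\lceil\log_2(V/\epsilon)\rceil$ runs of the algorithm either prove that (1) is infeasible, or produce $x\in X$ and a number $t^L$ with

$$t^L\le v^*,\qquad f_0(x)\le t^L+11\epsilon,\qquad f_i(x)\le10\epsilon,\quad i=1,\dots,m .$$

**Proof.** Let the interval be $[t^L,t^U]$, and first use the target $t^U$. If $Z$ is reported empty, then (1) is infeasible. Otherwise we have a point with $f_0\le t^U+10\epsilon$ that violates no constraint by more than $10\epsilon$.

Now use the midpoint $t$ as the target. If $Z$ is reported empty, then $t\le v^*$, and we set $t^L=t$. Otherwise we store the new point and set $t^U=t$. Repeat until $t^U-t^L\le\epsilon$. The target does not affect the matrices $Q_i$, so (9) applies to every run. □

**Theorem 7.3. (Polynomial Time)** Suppose in addition that the $\varphi_i$ are affine, that $X$ is a polytope given by linear inequalities, and that all data are rational. Then the output of Theorem 7.2 can be computed in time polynomial in the input length, $1/\epsilon$ and $\Delta$. For bounded $k$, the time is polynomial in the input length and $1/\epsilon$.

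**Proof.** It remains to bound the cost of a node in a run with budget $b\le b^*$. The recursion has depth at most $b$, and each step multiplies $\|A\|$ by less than 4. Hence $\|A\|\le4^b$ and $\|M\|\le2\cdot16^b/\epsilon$. Each step therefore divides the least singular value of $A$ by at most $O(4^b/\sqrt\epsilon)$.

Enlarge each child by the factor $1+\delta^2/20$, and round its center and matrix. By the bounds just obtained, a number of bits polynomial in $n$, $b$ and $\log(1/\epsilon)$ suffices to ensure containment and (6). Thus all nodes have rational data of polynomial size.

For such data, eigenvalues can be compared with $-\epsilon$ exactly in polynomial time. The eigenvectors, and hence the children, can be approximated to the required accuracy in polynomial time. The projection is a convex quadratic program and is solved exactly.

The set $T$ contains a copy of $X$ contracted about $c$ by a ratio of polynomial bit size. The ellipsoid method (Ref. 11), applied in the affine hull of $X$, therefore minimizes the convex objectives of Lemma 3.1 over $T$ to any accuracy in polynomial time. Applied to the concave dual function on the simplex, it also gives multipliers satisfying (3). □

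## 8. Comparison with Arbitrary Convex Subdivisions

Many global methods cover $X$ by convex cells and replace the nonconvex terms on each cell by convex functions. The next theorem bounds $\Delta$ by the size of any uniformly accurate cover of this kind. The cells may have arbitrary and different shapes, and need not be computable.

**Theorem 8.1.** Assume Conditions (Q), and let $X$ contain a ball of radius $\rho>0$. Suppose that $X$ is covered by $N$ convex sets, on each of which every form $Q_i[x]$ differs from some convex function by at most $\eta=\epsilon\rho^2/(2n^2)$. Then $\Delta\le N^2$. Consequently, the algorithm solves the target problem with $O(\epsilon^{-2}N^{2C})$ convex subproblems.

**Proof.** Let $x,x'$ lie in one cell. Midpoint convexity of the approximating function gives

$$2Q_i[(x-x')/2]=Q_i[x]+Q_i[x']-2Q_i[(x+x')/2]\ge-4\eta .$$

Some cell contains at least the fraction $1/N$ of the volume of the ball. Let $K$ be the closure of its intersection with the ball, and put $S=(K-K)/(2\rho)$. This is a symmetric convex body in the unit ball, and $Q_i\ge-2\eta/\rho^2=-\epsilon/n^2$ on $S$. By the Brunn-Minkowski inequality, $\operatorname{vol}S\ge\omega_n/N$, where $\omega_n$ is the volume of the unit ball.

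By John's theorem (Ref. 17), there is a centered ellipsoid $E$ with $E\subseteq S\subseteq\sqrt n\,E$. Use its axes as coordinates, and let $a_1,\dots,a_n$ be its semiaxes. The first inclusion gives

$$Q_i+\epsilon\operatorname{diag}\big((na_j)^{-2}\big)\succeq0 .$$

Let $\mathcal J=\{j:na_j<1\}$. The diagonal matrix with entries $\epsilon((na_j)^{-2}-1)$ for $j\in\mathcal J$, and zero otherwise, is then admissible. Hence $\Delta\le\prod_{j\in\mathcal J}(na_j)^{-2}$.

The second inclusion gives $|x_j|\le\sqrt n\,a_j$ on $S$. Since $\omega_{i-1}/\omega_i\le\sqrt i/2$ for all $i\ge1$,

$$\frac1N\le\frac{\operatorname{vol}S}{\omega_n}\le\frac{\omega_{n-|\mathcal J|}}{\omega_n}\prod_{j\in\mathcal J}2\sqrt n\,a_j\le\prod_{j\in\mathcal J}na_j .$$

Therefore $\Delta\le N^2$. □

**Remark 8.1.** The comparison concerns covers that are accurate on every cell. It does not concern branch-and-bound trees in which coarse cells are discarded early.

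## 9. Hardness of Partitioning

The results of Section 7 cannot be obtained by first computing a good partition or a good matrix $P$.

**Theorem 9.1.** Fix an integer $K\ge1$, and consider rational instances with $k\le1$. Unless P = NP, no polynomial-time algorithm performs either of the following tasks on all such instances:

(i) given $\epsilon$, find an admissible $P$ with $\det(I+P/\epsilon)\le(n/\epsilon)^K$;

(ii) find a rational subspace of codimension at most $K$ on which all $Q_i$ are positive semidefinite.

Statement (i) holds even when $1/\epsilon$ is bounded by a polynomial in $n$.

**Proof.** By the proof of Lemma 2.1, an algorithm for (ii) gives one for (i) with $2K$ in place of $K$, for $n\ge2$. We therefore assume an algorithm for (i). We use the theorem of Zuckerman (Ref. 18): for each $\kappa>0$, it is NP-hard to approximate the chromatic number of a graph with $\nu$ vertices within the factor $\nu^{1-\kappa}$.

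(a) *The instance.* Take a $q$-colorable graph on $n\ge q$ vertices, with $n$ large in terms of $K$. Set $\epsilon=1/(8nq^2)$. For each edge $\{i,j\}$, put

$$u=(e_i-e_j)/\sqrt2,\qquad Q_{ij}=I-\frac{uu^T}{1-4\epsilon}.$$

These matrices have norm at most 1. A proper coloring $p\in\{1,\dots,q\}^n$ satisfies $(u^Tp)^2\ge4\epsilon\|p\|^2$. Hence $(u^Tz)^2\le(1-4\epsilon)\|z\|^2$ for all $z\perp p$, so $k\le1$. The algorithm returns an admissible $P$ with $\det(I+P/\epsilon)\le n^{5K}$.

(b) *Good vertices.* Let $\Pi$ project onto the span of the eigenvectors of $P$ with eigenvalue greater than $\epsilon\sqrt n$, and put $P_1=(I-\Pi)P$. The determinant bound gives $\operatorname{rank}\Pi\le10K$. Since $t\le(1+\sqrt n)\log(1+t)$ for $0\le t\le\sqrt n$, it also gives

$$\operatorname{tr}P_1\le5K\epsilon(1+\sqrt n)\log n .$$

Call a vertex $i$ good if $\|\Pi e_i\|^2\le40K/n$ and $(P_1)_{ii}\le\epsilon/4$. Each condition fails for at most $n/4$ vertices. Thus at least half of the vertices are good.

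(c) *Adjacent good vertices are separated.* For an edge between good vertices, $P_1[u]\le\epsilon/2$. Put $\beta=\|\Pi u\|^2$. Testing admissibility on $(I-\Pi)u$ gives

$$0\le(1-\beta)\Big(1+\epsilon-\frac{1-\beta}{1-4\epsilon}\Big)+P_1[u].$$

If $\beta\le\epsilon$, then $(1-\beta)/(1-4\epsilon)\ge1+2\epsilon$. The right side would then be at most $-(1-\epsilon)\epsilon+\epsilon/2<0$. Hence $\beta>\epsilon$, that is,

$$\|\Pi e_i-\Pi e_j\|>1/(2q\sqrt n).$$

(d) *Coloring.* The points $\Pi e_i$ of the good vertices lie in a ball of radius $\sqrt{40K/n}$ and dimension at most $10K$. Using a grid and approximations of polynomial precision, split them into $O(q^{10K})$ groups of diameter at most $1/(2q\sqrt n)$. By (c), each group is an independent set. Color these groups and repeat on the remaining vertices, until at most $\max(q,O(1))$ are left. Give each of these its own color. This colors any $q$-colorable graph on $\nu$ vertices with $O(q^{10K}\log\nu)$ colors in polynomial time.

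Finally, take $\kappa=1/(30K)$ and $q=\lfloor\nu^\kappa\rfloor$. Run the procedure on an arbitrary graph under its polynomial time limit, and use $\nu$ colors if it does not produce a proper coloring. If the graph is $q$-colorable, $O(\nu^{1/3}\log\nu)$ colors are used. Otherwise its chromatic number exceeds $\nu^\kappa$. In both cases the approximation factor is at most $\nu^{1-\kappa}$ for large $\nu$, so P = NP. □

The exponent in Theorem 7.1 has the right order in $k$, even if the partition is supplied.

**Property 9.1.** Under the exponential time hypothesis, the target problem with the data of Theorem 7.3 cannot be solved in time $g(k)(\Lambda/\epsilon)^{o(k)}$, where $\Lambda$ is the input length and $g$ is any computable function.

**Proof.** Under this hypothesis, the existence of a $k$-clique in a graph on $\nu$ vertices cannot be decided in time $g(k)\nu^{o(k)}$ (Ref. 19). Let $\pi_1,\dots,\pi_k$ be probability vectors on the vertices $1,\dots,\nu$, and take $x=\pi/\sqrt k$. Impose $\pi_{ia}+\pi_{jb}\le1$ whenever $i\ne j$ and the vertices $a,b$ are equal or nonadjacent. Impose also

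$$\frac1{k\nu}\Big\{\sum_a\pi_{ia}(a/\nu)^2-\Big(\sum_a\pi_{ia}\,a/\nu\Big)^2\Big\}\le0,\qquad i=1,\dots,k .$$

Conditions (Q) hold with $f_0=0$, and there are at most $k$ complicating variables. A clique gives a point of $Z$.

The expression in braces is a variance, and is at least $(1-\max_a\pi_{ia})/(2\nu^2)$. Take $10\epsilon=1/(8k\nu^3)$. At any point with $F\le10\epsilon$, each $\pi_i$ has an entry of at least $3/4$, and the corresponding vertices form a clique. □

**Remark 9.1.** A tolerance in the constraints is unavoidable unless P = NP. Deciding whether $Z$ is empty is NP-hard already for $k=1$ (Ref. 20).

## 10. Geometrical Interpretation

For one complicating variable, the mechanism can be seen without ellipsoids. Let the nodes be compact convex sets $T$, starting with $X$. At each node, solve the primal problem on all of $T$ with $s=\epsilon/6$, and stop if $F(\bar x)\le10\epsilon$. Otherwise, Lemma 3.2 shows that

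$$Q(\lambda)[x-\bar x]\le-9\epsilon\qquad\forall x\in Z\cap T .$$

If $Q(\lambda)\succeq0$, the node is discarded. If not, $Q(\lambda)$ has exactly one negative eigenvalue, and $Q(\lambda)[z]=\|Gz\|^2-(u^Tz)^2$ for some $G$ and $u$. The set $Z\cap T$ is then covered by the two convex sets

$$T_\pm=\Big\{x\in T:\ \pm u^T(x-\bar x)\ge\sqrt{9\epsilon+\|G(x-\bar x)\|^2}\Big\}.$$

Those that are nonempty become the children of $T$.

**Property 10.1.** Under Conditions (Q) with $k\le1$, this procedure solves the target problem with at most $1+2/\epsilon$ primal problems.

**Proof.** Let all $Q_i$ be positive semidefinite on $p^\perp$, where $\|p\|=1$. The set $\{z:Q(\lambda)[z]\le-9\epsilon\}$ consists of two convex sheets that are negatives of each other. Neither sheet meets $p^\perp$. Hence $p^T(x-\bar x)$ has opposite signs on $T_+$ and $T_-$.

For $\|z\|\le2$, the first inequality in the proof of Lemma 2.1 gives $Q(\lambda)[z]\ge-6|p^Tz|$. Therefore $|p^T(x-\bar x)|\ge\epsilon$ on both children.

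Given two distinct nodes, either one descends from the other, or they descend from opposite children of a common ancestor. In both cases their values $p^T\bar x$ differ by at least $\epsilon$. All these values lie in $[-1,1]$. □

**Remark 10.1.** In the one-variable example of Ref. 1, the qualifying constraints divide the range of the complicating variable into $y\le y^K$ and $y\ge y^K$. The two sheets produce the same division of the variable $y=p^Tx$ without identifying $p$. For larger $k$, the projections of the children may overlap, and the potential $\Phi$ replaces this disjointness argument.

## Conclusions

For bounded problems whose nonconvex terms are quadratic, the existence of a few complicating variables is enough for efficient approximate global optimization. The Lagrange functions of local primal problems carry enough information to branch on the hidden nonconvexity, although identifying the variables is NP-hard. The number of convex subproblems is polynomial in $1/\epsilon$ and in the determinant $\Delta$. This determinant is bounded both in terms of the best linear partition of the variables and in terms of the smallest sufficiently accurate convex subdivision.

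Two questions remain open. One is whether the constant in the exponent can be reduced to that of methods that know the partition. The other is whether the result extends to polynomial constraints of higher degree.
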